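# Sharp limits for resource-limited regimes that consult few patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regime for allocating a scarce treatment in a cluster of $n$ patients bases each decision on all $n$ records. We determine what is lost when each decision may read at most $m$ records and the supply must never be exceeded. We assume iid covariates, no interference in outcomes, bounded non-negative effects, a known law, and a supply proportional to $n$. If every unit must be used, no such regime outperforms an isolated cluster of size $m$. If units may stay idle, this bound fails by an unbounded factor. We find the worst-case relative regret, with its constant, whenever $m\to\infty$ and $m=o(n)$. Its order is $\min(n,m\log m)^{-1/2}$. In particular, $n/\log n$ records per decision bring the worst-case regret within an asymptotic factor $\sqrt{2\pi/e}\approx1.52$ of that under full information, and no vanishing fraction of the records does better. There is no first-order advantage when the effect distribution has a positive density at a positive treatment threshold. There is at most a constant-factor advantage in the worst case when one regime must serve every case mix.

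## 1. Introduction

Consider a cluster of $n$ patients who share $\kappa_n$ units of a beneficial treatment. When outcomes do not interfere, the best use of the supply is to rank the patients by conditional average treatment effect (CATE) and treat the first $\kappa_n$. Sarvet, Laurendeau and Stensrud (2024), hereafter SLS, develop a theory of such *cluster regimes*, and their Proposition 3 establishes this optimality. Under their regime, the decision about one patient can turn on the record of any other. SLS regard this feature as essential. They therefore set aside individualized regimes, which respect the supply only on average (Bhattacharya and Dupas, 2012; Luedtke and van der Laan, 2016). They also set aside network regimes, in which a decision uses a bounded number of ties (van der Laan, 2014; Ogburn et al., 2024).

However, it is not evident how much of the cluster a decision needs to see. Suppose that it may use only $m$ records. One option is a sub-cluster regime: split the patients into wards of size $m$, divide the supply, and rank within wards. Its weakness is that one ward can run short while another has units to spare. Overlapping or adaptively chosen neighbourhoods might do better, but their separate decisions must respect the common supply at every covariate configuration.

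Several literatures bear on this question. Arrow and Radner (1979) show that limited communication can be asymptotically harmless in large teams with a central resource manager. Ananth (2026) bounds the welfare gap between global and local treatment rules under spillovers, where local rules treat individuals with the same local information alike. Contention resolution schemes turn allocations that are feasible on average into allocations that are always feasible (Chekuri et al., 2014). Their optimal loss under full information is known (Yan, 2011; Kashaev and Santiago, 2021), and applying it within wards gives a regret of order $m^{-1/2}$. Our notion of locality comes from local computation algorithms (Rubinfeld et al., 2011), a model in which Canonne et al. (2025) study knapsack problems with worst-case inputs. To our knowledge, none of these works determines the best $m$-record regime or improves on the order $m^{-1/2}$.

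We show that the answer depends on a distinction that is immaterial under full information when treatment is harmless: whether exactly $\kappa_n$ or at most $\kappa_n$ patients are treated. In the first case, the finite-cluster estimand of SLS for size $m$ bounds the value of every $m$-record regime (Theorem 1). In the second case, we construct a network regime whose worst-case regret has the order of a cluster of size $\min(n,m\log m)$, and we prove a lower bound with the same constant (Theorem 2). Theorem 2 concerns $m\to\infty$ with $m=o(n)$, and regimes chosen with knowledge of the law. Section 5 gives two settings in which sub-cluster regimes cannot be improved in order. All proofs are in Appendix A.

## 2. Local regimes under resource limitations

### 2.1. Data structure

Individual $i$ has covariates $L_i$ in a standard Borel space $\mathcal L$ and potential outcomes $Y_i^{a}$, $a\in\{0,1\}$. A cluster regime $G_n$ maps $\mathbf L_n=(L_1,\dots,L_n)$ and a uniform randomizer $\delta$ to assigned treatments $(A_1,\dots,A_n)$. The randomizer can encode any number of independent lotteries. We assume the following throughout.

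- *H1.* **Independent covariates:** The $L_i$ are iid with distribution $Q$, and independent of $\delta$.
- *H2.* **No interference in outcomes:** The outcome of individual $i$ under $G_n$ is $Y_i^{A_i}$, and $\mathbb E[Y_i^1-Y_i^0\mid\mathbf L_n,\delta]=\Delta(L_i)$.
- *H3.* **No harm:** $0\le\Delta\le1$ and $\mathbb E\Delta(L_i)>0$.

We call $P=(Q,\Delta)$ a law, and suprema over $P$ range over all such laws and covariate spaces. The *two-group law* $P_p$ has $\mathcal L=\{0,1\}$, $Q(1)=p$ and $\Delta(l)=l$.

Fix $\kappa\in(0,1)$, and put $\kappa_n=\lfloor n\kappa\rfloor$ and $\sigma^2=\kappa(1-\kappa)$. As in SLS, $\Pi_n(\kappa_n)$ contains the regimes with $\sum_iA_i=\kappa_n$ for all inputs, and $\Pi_n^F(\kappa_n)$ those with $\sum_iA_i\le\kappa_n$ for all inputs. The gain of a regime over treating nobody is

$$\Psi(G_n)=\frac1n\sum_{i=1}^n\mathbb E[A_i\Delta(L_i)].$$

### 2.2. Finite- and large-cluster benchmarks

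Let $S(c)=Q(\Delta>c)$, and define

$$\Psi_r(u)=\int_0^1\mathbb E\min\Big\{u,\frac{\mathrm{Bin}(r,S(c))}{r}\Big\}\,dc,\qquad \Psi_\infty=\int_0^1\min\{\kappa,S(c)\}\,dc.\tag{1}$$

By the layer-cake formula, $\Psi_r(u)$ is the expected maximum of $r^{-1}\sum_{j\le r}a_j\Delta(L_j)$ over $a\in[0,1]^r$ with $\sum_ja_j=ru$. It is thus the optimal gain in a cluster of size $r$ with $ru$ units, rounded at random if necessary.

The large-cluster optimum is $\Psi_\infty=\mathbb E[X_i\Delta(L_i)]$. Here $X_i$ indicates that $\Delta(L_i)$ lies in the top fraction $\kappa$ of its distribution, with ties broken by independent lotteries. The $X_i$ are iid Bernoulli($\kappa$), and we say that individual $i$ has a *claim* if $X_i=1$.

The *relative regret* of a regime is

$$\rho(G_n)=1-\Psi(G_n)/\Psi_\infty .$$

For the optimal regime of SLS, its supremum over laws is asymptotic to $\sigma/(\kappa\sqrt{2\pi n})$. This is the known full-information loss, and we recover it in Appendix A.2.

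### 2.3. A policy class with limited information

**Definition 1 (Local regimes).** Let $1\le m\le n$. A regime is *$m$-local* if each $A_i$ is computed by a measurable procedure that sees $\delta$, reads $L_i$, and then reads at most $m-1$ further covariates. The choice of the next individual may depend on $i$, $\delta$ and the values already read. If the individuals read for each $i$ are fixed in advance, the regime is a *network regime*. Its ties need not be reciprocal.

Let $\rho_{n,m}(P)$ and $\rho^F_{n,m}(P)$ be the infimum of the relative regret at $P$ over the $m$-local regimes in $\Pi_n(\kappa_n)$ and $\Pi^F_n(\kappa_n)$, respectively.

The *sub-cluster regime* divides the individuals into $\lceil n/m\rceil$ consecutive blocks whose sizes differ by at most one. With $u=\kappa_n/n$, the block $\{s+1,\dots,s+r\}$ receives $\lfloor(s+r)u+\delta\rfloor-\lfloor su+\delta\rfloor$ units and allocates them in order of CATE. This is an $m$-local regime in $\Pi_n(\kappa_n)$, and a block of size $r$ has gain $\Psi_r(u)$.

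Our lower bounds use the following reduction.

**Lemma 1 (Kernel of a local regime).** *For each $m$-local regime there is a function $\phi:\mathcal L^m\to[0,1]$, symmetric in its last $m-1$ arguments, such that*

$$\frac1n\sum_{i=1}^n\mathbb E[A_i\,w(L_i)]=\mathbb E[\phi(L_1,\dots,L_m)\,w(L_1)]$$

*for every bounded measurable $w$ and every exchangeable $\mathbf L_n$ independent of $\delta$.*

## 3. Regimes that use every unit

**Theorem 1.** *Consider an $m$-local regime $G_n\in\Pi_n(\kappa_n)$, and let $u=\kappa_n/n$. Its kernel satisfies*

$$\sum_{j=1}^m\phi(l_j,l_{-j})=mu\qquad\text{for all }(l_1,\dots,l_m)\in\mathcal L^m.\tag{2}$$

*Consequently, under H1–H3, $\Psi(G_n)\le\Psi_m(u)$ at every law. The sub-cluster regime attains this bound when $m$ divides $n$. If $m\to\infty$ and $m/n\to0$, then*

$$\sup_P\rho_{n,m}(P)\sim\frac{\sigma}{\kappa\sqrt{2\pi m}} .$$

Equation (2) says that $\phi$ is itself an allocation rule for $m$ patients who share $mu$ units. Overlap, adaptivity and shared lotteries therefore add nothing to the bound. This gives the finite-cluster estimands of SLS a second meaning: the optimal value for a cluster of size $m$ is a ceiling for $m$-record decisions in a cluster of any larger size.

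## 4. Regimes that may leave units idle

### 4.1. The worst-case regret

The following is our main result.

**Theorem 2.** *Assume H1–H3. Let $m\to\infty$ and $m/n\to0$, and put $N=\min\{n,\,m\log m\}$. Then*

$$\sup_P\rho^F_{n,m}(P)\sim\frac{\sigma}{\kappa\sqrt N}\,\exp\Big(\frac{N}{2n}-1\Big).\tag{3}$$

*The lower bound holds at the two-group law $P_\kappa$ for all $m$-local regimes, including adaptive ones. The upper bound is attained by network regimes that depend on the law only through the definition of a claim.*

The formula has two phases. If $m\log m=o(n)$, it reduces to $\sigma/(e\kappa\sqrt{m\log m})$. In worst-case regret, $m$ records are then worth a fully informed cluster of size $(e^2/2\pi)\,m\log m$. Once $m\log m\ge n$, it equals $\sigma/(\kappa\sqrt{en})$, and further records bring no first-order improvement while $m=o(n)$.

**Corollary 1.** *Assume H1–H3 and let $n\to\infty$.*

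1. *With $m=\lceil n/\log n\rceil$, the ratio of $\sup_P\rho^F_{n,m}(P)$ to the worst-case regret under full information tends to $\sqrt{2\pi/e}$. No sequence $m=o(n)$ gives a smaller lower limit. To do as well within $\Pi_n(\kappa_n)$ requires $m\ge\{e/(2\pi)-o(1)\}\,n$.*
2. *Fix a law for which $S=\kappa$ on an interval of positive length. If $m\to\infty$ and $m/n\to0$, then $\rho^F_{n,m}(P)/\rho_{n,m}(P)\to0$.*

The second statement covers triage categories whose top groups just exhaust the expected supply. It holds even if every patient would benefit substantially from treatment.

### 4.2. Remark on the construction

The regime treats each claimant unless a rare test suggests that the cluster has too many claims. Different claimants run the test on different samples. At a case mix with excess claims, the proportion of positive tests must cover the excess. When the claim rate is $\kappa$, the regret is essentially the level of the test.

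A test of level $\varepsilon$ on $m$ records can have a power function with slope of order $\varepsilon\sqrt{m\log(1/\varepsilon)}$, the extremal order in the level-one inequality of Talagrand (1996). A slope of order one therefore needs only $\varepsilon\asymp(m\log m)^{-1/2}$. The main difficulty is that the supply must be respected at *every* configuration, including those arranged to defeat the tests. We overcome it by basing the tests on group totals, which have few possible values, and by using a test that is powerful against every distribution of those totals. The test uses the betting products studied by Waudby-Smith and Ramdas (2024). The samples are chosen by the usual random construction of averaging samplers (see Vadhan, 2012).

This mechanism also explains the constant. Let $Z$ be standard normal. In units of $\sigma/(\kappa\sqrt n)$, full information loses the expected overflow $\mathbb EZ_+$. In the same units, (3) equals

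$$\min\Big\{\mathbb E\big[e^{\beta Z-1}/\beta\big]:\ 0<\beta\le\sqrt{m\log m/n}\Big\}.$$

Local regimes thus lose the best exponential upper bound on the overflow that their records can support.

## 5. When sub-cluster regimes suffice

### 5.1. Regular laws

For efficient inference, SLS impose smoothness conditions at the treatment threshold (their $F1^*$–$F3^*$). When the threshold is positive, these imply the following condition.

- *H4.* **Regular threshold:** For some $\eta\in(0,1)$, $S(\eta)=\kappa$, and $S$ is differentiable at $\eta$ with $S'(\eta)=-f<0$.

**Theorem 3.** *Fix a law satisfying H1–H4. If $m\to\infty$ and $m/n\to0$, then*

$$\rho^F_{n,m}(P)\sim\rho_{n,m}(P)\sim\frac{\sigma^2}{2f\,\Psi_\infty\,m},$$

*and the sub-cluster regime attains this expression.*

### 5.2. Remark on transportability

SLS emphasize that a ranking remains optimal when the case mix changes (their Appendix D.3). No regime that achieves the improvement of Theorem 2 has this property.

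**Proposition 1.** *Assume H1–H3 and let $m\to\infty$. Put $s=\sigma/(\kappa\sqrt m)$, and define $p_j$ by $\operatorname{logit}p_j=\operatorname{logit}\kappa+j/(\sigma\sqrt m)$. For any $m$-local regime in $\Pi_n^F(\kappa_n)$, its relative regrets $\rho_j$ at the laws $P_{p_j}$ satisfy*

$$\rho_0\,(\rho_2+2s)\ge\{e^{-1}-o(1)\}\,s^2 .$$

Hence $\rho_0/s\to0$ forces $\rho_2/s\to\infty$. Also $\max(\rho_0,\rho_2)\ge0.169\,s$ for large $m$. In comparison, when $m=o(n)$ the sub-cluster regime has regret at most $0.4\,s$ at every case mix for large $m$.

## 6. Illustration: intensive care beds

Idle units help even in very small clusters. Let three patients share one bed, with law $P_{1/3}$ and $m=2$. By Theorem 1, every 2-local regime that always fills the bed has regret at least $4/9$. Now place the patients on a ring and set $A_i=L_i(1-L_{i+1})$. At most one patient is treated, because of any two patients one follows the other. The regret is $1/3$, close to the full-information value $8/27$.

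SLS analyse a cluster of 20 patients with five beds. Suppose instead that any number $n\ge20$ of patients share $n/4$ beds, all of which must be filled, and that each decision reads 20 records. At $P_{1/4}$, Theorem 1 gives a regret of at least $\frac34\,\mathbb P\{\mathrm{Bin}(20,\frac14)=5\}\approx15\%$. With full information on 13,000 patients, about the size of their cohort, the regret is roughly $0.6\%$.

## 7. Future directions

The network in Theorem 2 is obtained by a probabilistic argument, and our estimates require very large $m$. Explicit networks that beat sub-clusters at hospital sizes would be useful. We have not determined the constant in $\Pi_n^F(\kappa_n)$ when $m/n$ tends to a number in $(0,1)$, nor the best constant for an unknown case mix. Longitudinal settings are also of interest, because a unit left idle can then be used later.

## References

Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

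Arrow, K. J. and Radner, R. (1979). Allocation of resources in large teams. *Econometrica* 47.

Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics* 167.

Canonne, C. L., Li, Y. and Umboh, S. W. (2025). Local computation algorithms for knapsack: impossibility results, and how to avoid them. Preprint.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

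Kashaev, D. and Santiago, R. (2021). A simple optimal contention resolution scheme for uniform matroids. arXiv:2105.11992.

Luedtke, A. R. and van der Laan, M. J. (2016). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics* 12.

Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *Journal of the American Statistical Association* 119.

Rubinfeld, R., Tamir, G., Vardi, S. and Xie, N. (2011). Fast local computation algorithms. arXiv:1104.1377.

Sarvet, A. L., Laurendeau, J. D. and Stensrud, M. J. (2024). Optimal regimes with limited resources. arXiv:2403.19842.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Trindade, A. A., Uryasev, S., Shapiro, A. and Zrazhevsky, G. (2007). Financial prediction with constrained tail risk. *Journal of Banking & Finance* 31.

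Vadhan, S. P. (2012). Pseudorandomness. *Foundations and Trends in Theoretical Computer Science* 7.

van der Laan, M. J. (2014). Causal inference for a population of causally connected units. *Journal of Causal Inference* 2.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86.

Yan, Q. (2011). Mechanism design via correlation gap. *Proceedings of SODA*.

## Appendix A. Proofs of main results

We use the inequalities of Hoeffding, Chernoff and Bernstein. Bernstein's inequality also holds for sampling without replacement, by Theorem 4 of Hoeffding (1963). We further use the local de Moivre–Laplace theorem, a consequence of Stirling's formula:

$$\mathbb P\{\mathrm{Bin}(r,p)=rp+y\}\sim\frac{\exp\{-y^2/(2rp(1-p))\}}{\sqrt{2\pi rp(1-p)}}.\tag{4}$$

This holds for integer $rp+y$, uniformly for $p$ in a compact subset of $(0,1)$ and $y=O(\sqrt{r\log r})$.

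### A.1. Proof of Lemma 1

By adding unused reads, we may assume that every procedure reads exactly $m$ distinct individuals. Fix $i$ and $\delta$. Then $A_i=a_{i,\delta}(\mathbf V)$, where $\mathbf V\in\mathcal L^m$ lists the values in the order read, and $V_1=L_i$.

For a sequence $\mathbf j=(i,j_2,\dots,j_m)$ of distinct indices, let $D_{\mathbf j}\subseteq\mathcal L^m$ contain the value sequences that lead the procedure to read $\mathbf j$. These sets partition $\mathcal L^m$. For measurable $D$, exchangeability gives

$$\mathbb P(\mathbf V\in D)=\sum_{\mathbf j}\mathbb P(L_{\mathbf j}\in D\cap D_{\mathbf j})=\mathbb P\{(L_1,\dots,L_m)\in D\}.$$

Take $\phi$ to be the average of $a_{i,\delta}$ over $i$, $\delta$ and the permutations of the last $m-1$ arguments. ∎

### A.2. Proof of Theorem 1

We use the completeness argument of Halmos (1946). Let $\Phi(l_1,\dots,l_m)=m^{-1}\sum_j\phi(l_j,l_{-j})$, which is symmetric. By Lemma 1 with $w=1$, $\mathbb E\Phi=u$ under every iid distribution of the covariates. Fix $l_1,\dots,l_m$, and use the distribution that selects $l_j$ with probability $t_j$. Then

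$$\sum_{j_1,\dots,j_m}\Phi(l_{j_1},\dots,l_{j_m})\,t_{j_1}\cdots t_{j_m}=u\,(t_1+\dots+t_m)^m$$

on the simplex. Both sides are homogeneous of degree $m$, so they are the same polynomial. Comparing the coefficients of $t_1\cdots t_m$ gives (2).

By Lemma 1 and symmetry,

$$\Psi(G_n)=\mathbb E\Big[\frac1m\sum_{j=1}^m\phi(L_j,L_{-j})\Delta(L_j)\Big]\le\Psi_m(u),$$

because the weights lie in $[0,1]$ and sum to $mu$. If $m$ divides $n$, every block of the sub-cluster regime has gain $\Psi_m(u)$.

For the last claim, let $F_r(p)=\mathbb E\min\{\kappa,\mathrm{Bin}(r,p)/r\}$. This is the Bernstein polynomial of a concave nondecreasing function. It is therefore concave and nondecreasing, with $F_r(0)=0$, so that $F_r(p)\ge\min(\kappa,p)F_r(\kappa)/\kappa$. By (1) and the central limit theorem,

$$1-\frac{\Psi_r(\kappa)}{\Psi_\infty}\le1-\frac{F_r(\kappa)}{\kappa}\sim\frac{\sigma}{\kappa\sqrt{2\pi r}},\tag{5}$$

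with equality in the first step at $P_\kappa$. Moreover,

$$(u/\kappa)\Psi_r(\kappa)\le\Psi_r(u)\le\Psi_r(\kappa),\qquad u/\kappa=1-O(1/n).\tag{6}$$

The lower bound follows by taking $r=m$ at $P_\kappa$. The upper bound follows because all blocks have size $r\sim m$. Taking $r=n$ gives the full-information regret stated in Section 2.2. ∎

### A.3. Proof of the lower bound in Theorem 2

Consider an $m$-local regime in $\Pi_n^F(\kappa_n)$ with $\mathcal L=\{0,1\}$, and put $\chi=1-\phi(1,L_2,\dots,L_m)$. By Lemma 1, its regret at $P_\kappa$ is $\rho=\mathbb E\chi$.

Let $k=\lceil n(\kappa+\sigma/\sqrt N)\rceil$. As an alternative, draw $\mathbf L_n$ uniformly from the vectors with exactly $k$ ones, and let $\mathbb P'$ be the resulting law of $(L_2,\dots,L_m)$ given $L_1=1$. Lemma 1 and the supply constraint give $(k/n)(1-\mathbb E'\chi)\le\kappa$. Hence

$$\mathbb E'\chi\ge\{1-o(1)\}\,\frac{\sigma}{\kappa\sqrt N}.\tag{7}$$

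Put $p=(k-1)/(n-1)=\kappa+\sigma/\sqrt N+O(1/n)$ and $T=L_2+\dots+L_m$. The law $\mathbb P'$ arises by conditioning $n-1$ iid Bernoulli($p$) variables to sum to $k-1$. Its likelihood ratio against iid Bernoulli($\kappa$) variables is therefore

$$W=\Big(\frac p\kappa\Big)^{T}\Big(\frac{1-p}{1-\kappa}\Big)^{m-1-T}\times\frac{\mathbb P\{\mathrm{Bin}(n-m,p)=k-1-T\}}{\mathbb P\{\mathrm{Bin}(n-1,p)=k-1\}}.$$

Write $T=(m-1)p+v\sigma\sqrt N$. Fix $\gamma>0$, and let $D$ be the event $|v|\sqrt N\le(1+\gamma)\sqrt{m\log m}$.

The logarithm of the factor before the multiplication sign is

$$(m-1)\,\mathrm{KL}(p,\kappa)+v\sigma\sqrt N\,(\operatorname{logit}p-\operatorname{logit}\kappa)=O(m/N)+\{1+o(1)\}v,$$

where KL is the Bernoulli Kullback–Leibler divergence, and $m/N\to0$. Since $k-1-T=(n-m)p-v\sigma\sqrt N$, formula (4) applies to the other factor on $D$. Thus, uniformly on $D$,

$$\log W=c_1v-c_2\,\frac{N}{2n}v^2+o(1),$$

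where $c_1,c_2\to1$ do not depend on $v$.

If $N=n$, maximizing over $v$ gives $\log W\le\frac12+o(1)$. If $N<n$, then $|v|\le1+\gamma$ on $D$. The function $v-Nv^2/(2n)$ increases on $v\le1$ and has slope at most one on $v\ge0$. In both cases, for large $m$,

$$W\le\exp\{1-N/(2n)+2\gamma\}\quad\text{on }D.$$

Bernstein's inequality gives $\mathbb P'(D^c)\le m^{-(1+\gamma)^2/2+o(1)}$. This is $o(N^{-1/2})$, because $N\le m\log m$. Since $0\le\chi\le1$,

$$\mathbb E'\chi\le\exp\{1-N/(2n)+2\gamma\}\,\rho+o(N^{-1/2}).$$

Combine this with (7) and let $\gamma\downarrow0$. ∎

### A.4. Proof of the upper bound in Theorem 2

If $m\log m>n$, replace $m$ by the largest $m'$ with $m'\log m'\le n$. Then $m'\log m'\sim n$, so (3) is asymptotically unchanged. We may therefore assume that $m\log m\le n$.

Fix $\gamma\in(0,1/8)$. Below, constants and $o(1)$ terms may depend on $\kappa$ and $\gamma$, but not on $n$ or the law. Put $\ell=\log m$ and

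$$h=\lceil\ell^2\rceil,\qquad b=\lceil\ell^6\rceil,\qquad M=h\Big\lfloor\frac{m}{(b+1)h}\Big\rfloor,\qquad B=\lfloor n/M\rfloor,$$

$$\lambda=\sqrt{(1-4\gamma)\ell/b},\qquad\theta=b\lambda,\qquad\varepsilon=\frac{\sigma}{(1-\gamma)^3\,e\kappa\theta\sqrt M}.$$

Then $(b+1)M\le m$, $bM\sim m$ and $B\ge bn/m\ge b$. It follows that

$$\frac{\theta\ell}{B}\le\lambda\ell\to0,\qquad\frac{\theta^2}{B}\le\frac{m\ell}{n}\le1,\qquad\varepsilon\sim\frac{\sigma}{(1-\gamma)^3\sqrt{1-4\gamma}\;e\kappa\sqrt{m\ell}}.\tag{8}$$

#### A.4.1. A rare test with guaranteed power

For $y\in[-\ell,\ell]^b$, define

$$\psi(y)=\begin{cases}1&\text{if }\sum_ky_k^2>(1+\gamma)b,\\ \min\{1,\ \varepsilon\prod_k(1+\lambda y_k)\}&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For all large $m$, and all iid $U_1,\dots,U_b$ in $[-\ell,\ell]$ with mean $\mu\ge0$,*

$$\mathbb E\psi(U)\ge(1-\gamma)\,\varepsilon\max\{1,\,e\theta\mu\}.$$

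*Proof.* The right side is at most $\varepsilon e\theta\ell=o(1)$. If $\mathbb EU_1^2>1+2\gamma$, Hoeffding's inequality gives $\mathbb E\psi(U)\ge1-\exp(-2\gamma^2b/\ell^4)$, which suffices. Suppose then that $\mathbb EU_1^2\le1+2\gamma$.

Put $\nu=\min\{\mu,\sqrt\ell/\theta\}$ and $V_k=U_k-(\mu-\nu)$. Then $V_k\le U_k$, $|V_k|\le2\ell$, $\mathbb EV_k=\nu$ and $\mathbb EV_k^2\le1+2\gamma$. Let $R=\prod_k(1+\lambda V_k)$, whose factors are positive by (8). We have $\psi(U)\ge\min(1,\varepsilon R)$ and

$$\mathbb ER=(1+\lambda\nu)^b\ge\exp(\theta\nu-\ell/b).$$

Let $\widetilde{\mathbb P}$ have density $R/\mathbb ER$, so that the $V_k$ remain iid. Uniformly for $|x|\le2\lambda\ell$, we have $(1+x)\log(1+x)\le x+\{1+o(1)\}x^2/2$. Hence

$$\widetilde{\mathbb E}\log R=\frac{b\,\mathbb E[(1+\lambda V_1)\log(1+\lambda V_1)]}{1+\lambda\nu}\le\theta\nu+\{1+o(1)\}\frac{b\lambda^2(1+2\gamma)}{2}\le\Big\{\frac12-\gamma+o(1)\Big\}\ell .$$

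The variance of $\log R$ under $\widetilde{\mathbb P}$ is $O(b\lambda^2)=O(\ell)$, and $\log(1/\varepsilon)\sim\ell/2$. Chebyshev's inequality therefore gives $\widetilde{\mathbb P}(\varepsilon R\le1)\to1$. Thus

$$\mathbb E\psi(U)\ge\varepsilon\,\mathbb E[R]\;\widetilde{\mathbb P}(\varepsilon R\le1)\ge(1-\gamma)\,\varepsilon e^{\theta\nu}.$$

If $\nu=\mu$, use $e^x\ge\max(1,ex)$ for $x\ge0$. Otherwise $e^{\theta\nu}=e^{\sqrt\ell}$, which exceeds $e\theta\ell\ge\max\{1,e\theta\mu\}$ for large $m$. ∎

#### A.4.2. The regime

Split the first $BM$ individuals into $B$ *groups* of size $M$, and each group into *teams* of size $h$. There are $K=BM/h$ teams. For group $j$, let

$$Z_j=\frac{\text{number of claims in group }j-\kappa M}{\sigma\sqrt M}.$$

Call the group *typical* if $|Z_j|\le\ell$ and each of its teams has at least $(1-\gamma)\kappa h$ claims. Put $z_j=Z_j$ if the group is typical, and $z_j=0$ otherwise.

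A *design* assigns to each team $t$ a list of groups $J_{t1},\dots,J_{tb}$ and a number $\xi_t\in[0,1]$. The team is *suspended* if $\xi_t\le\psi(z_{J_{t1}},\dots,z_{J_{tb}})$. An individual is treated exactly when they have a claim, their group is typical, and their team is not suspended. Among the remaining $r=n-BM<M$ individuals, claimants are treated in order of index until $\lfloor\kappa r\rfloor$ units have been used.

For a fixed design, this is a network regime in which each decision reads at most $(b+1)M\le m$ records. To find a good design, we draw all $J_{tk}$ and $\xi_t$ independently and uniformly.

#### A.4.3. The supply is never exceeded

Fix any configuration of claims. Let $\mu=B^{-1}\sum_jz_j$, let $\omega$ be the proportion of atypical groups, and let $\alpha$ be the proportion of suspended teams.

The typical groups contain $BM\{\kappa(1-\omega)+\sigma\mu/\sqrt M\}$ claims. They also contain at least $(\alpha-\omega)K$ suspended teams, each with at least $(1-\gamma)\kappa h$ claims. The number treated in the groups is therefore at most

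$$BM\Big\{\kappa(1-\omega)+\frac{\sigma\mu}{\sqrt M}-(1-\gamma)\kappa(\alpha-\omega)\Big\}\le BM\Big\{\kappa+\frac{\sigma\mu}{\sqrt M}-(1-\gamma)\kappa\alpha\Big\}.$$

This is at most $\kappa BM$ if $\mu<0$. By the definition of $\varepsilon$, the same holds for $\mu\ge0$ provided that

$$\alpha\ge(1-\gamma)^2\,\varepsilon e\theta\mu.\tag{9}$$

Both $\alpha$ and $\mu$ depend on the configuration only through $z=(z_1,\dots,z_B)$, which takes at most $(M+2)^B$ values. For fixed $z$, the random design makes $K\alpha$ binomial with $K$ trials and success probability

$$\bar\psi(z)=\mathbb E\,\psi(z_{J_{11}},\dots,z_{J_{1b}}).$$

If $\mu\ge0$, Lemma 2 gives $\bar\psi(z)\ge(1-\gamma)\varepsilon\max\{1,e\theta\mu\}$. Failure of (9) then implies $\alpha<(1-\gamma)\bar\psi(z)$. By Chernoff's inequality, this has probability at most $\exp(-\gamma^2K\varepsilon/4)$. The probability that (9) fails for some $z$ is thus at most

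$$\exp\Big[B\Big\{\log(M+2)-\frac{\gamma^2M\varepsilon}{4h}\Big\}\Big]=o(1),$$

because $M\varepsilon/h\asymp\sqrt m\,\ell^{-17/2}$.

Call a design *feasible* if (9) holds for every $z$. Under a feasible design, the number treated is an integer no greater than $\kappa BM+\kappa r=\kappa n$ at every configuration. The regime then belongs to $\Pi^F_n(\kappa_n)$.

#### A.4.4. The regret

For a fixed design, the treatments are functions of $(X_1,\dots,X_n)$ with $A_i\le X_i$. On $\{X_i=1\}$, we have $\mathbb E[\Delta(L_i)\mid X_1,\dots,X_n]=\Psi_\infty/\kappa$. Hence

$$\rho=\frac1{n\kappa}\sum_{i=1}^n\mathbb P(X_i=1,A_i=0).\tag{10}$$

This quantity is non-negative and is the same at every law. We bound its average over the random design.

By Hoeffding's inequality, a group is atypical with probability at most

$$2e^{-2\sigma^2\ell^2}+me^{-2\gamma^2\kappa^2h}=O(e^{-c\ell^2})$$

for some $c>0$. The $z_j$ are iid with $\mathbb Ez_j^2\le1$. Since $\mathbb EZ_j=0$, the Cauchy–Schwarz inequality gives $|\mathbb Ez_j|=O(e^{-c\ell^2/2})$.

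Hoeffding's inequality also shows that $B^{-1}\sum_jz_j^2\le1+\gamma/2$, except with probability at most $e^{-\gamma^2\ell^2/2}$. On that event, a further application to the sampled groups gives

$$\bar\psi(z)\le e^{-\gamma^2\ell^2/2}+\varepsilon(1+\lambda\mu)^b\le e^{-\gamma^2\ell^2/2}+\varepsilon e^{\theta\mu}.$$

For $i\le BM$, the design average of $\mathbb P(X_i=1,A_i=0)$ is therefore at most $\varepsilon\,\mathbb E[X_ie^{\theta\mu}]+o(\varepsilon)$. Furthermore,

$$\begin{aligned}\mathbb E[X_ie^{\theta\mu}]&\le\kappa\,e^{\theta\ell/B}\big(\mathbb Ee^{\theta z_1/B}\big)^{B-1}\\&\le\kappa\exp\Big\{\frac{\theta\ell}B+\theta|\mathbb Ez_1|+e^{\theta\ell/B}\frac{\theta^2}{2B}\Big\}\\&\le\{1+o(1)\}\,\kappa\,e^{m\ell/(2n)}.\end{aligned}$$

The first inequality bounds $z_j$ by $\ell$ in the individual's own group and uses independence between groups. The second uses $e^x\le1+x+e^{|x|}x^2/2$. The third uses (8).

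Among the last $r$ individuals, the expected number of untreated claimants is at most $\sqrt m+1$. This is $o(n\varepsilon)$, since $n\ge m\ell$.

The design average of (10) is thus at most $\{1+o(1)\}\,\varepsilon e^{m\ell/(2n)}$. A design is feasible with probability $1-o(1)$, and (10) is non-negative, so some feasible design satisfies a bound of the same form. Use (8) and let $\gamma\downarrow0$. ∎

### A.5. Proof of Corollary 1

For $m=\lceil n/\log n\rceil$ we have $N\sim n$, and (3) gives the stated ratio. The right side of (3) decreases in $N$ on $(0,n]$, and $\rho^F_{n,m}$ is nonincreasing in $m$. Hence no sequence $m=o(n)$ does better.

Within $\Pi_n(\kappa_n)$, Theorem 1 and (6) give $\rho_{n,m}(P_\kappa)\ge1-F_m(\kappa)/\kappa>0$ for every $m\le n$. By (5), this is at most $\{1+o(1)\}\sigma/(\kappa\sqrt{en})$ only if $2\pi m\ge\{1-o(1)\}en$.

If $S=\kappa$ on an interval of length $d$, then Theorem 1 and (1) give $\rho_{n,m}(P)\ge d\{\kappa-F_m(\kappa)\}/\Psi_\infty$. This has order $m^{-1/2}$, whereas (3) is $o(m^{-1/2})$. ∎

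### A.6. Proof of Theorem 3

Since $\rho^F_{n,m}\le\rho_{n,m}$, it suffices to bound the regret of the sub-cluster regime from above and $\rho^F_{n,m}$ from below.

*Upper bound.* This is the familiar bias of an empirical tail mean (see Trindade et al., 2007), and we include the short argument. Put $d_r(p)=\min(\kappa,p)-F_r(p)$ and $\hat p=\mathrm{Bin}(r,p)/r$. Then $d_r(p)$ equals $\mathbb E(\hat p-\kappa)_+$ for $p\le\kappa$, and $\mathbb E(\kappa-\hat p)_+$ for $p\ge\kappa$. Integrating Hoeffding's inequality gives $\sqrt r\,d_r(p)\le e^{-2r(p-\kappa)^2}$.

By H4 and monotonicity, $|S(c)-\kappa|\ge c_0|c-\eta|$ on $[0,1]$ for some $c_0>0$. Substitute $c=\eta+y/\sqrt r$. The central limit theorem and dominated convergence give

$$r\{\Psi_\infty-\Psi_r(\kappa)\}=r\int_0^1d_r(S(c))\,dc\to\int_{-\infty}^\infty\mathbb E(\sigma Z-f|y|)_+\,dy=\frac{\sigma^2}{2f}.$$

The bound follows from (6), because the blocks have size $r\sim m$ and $1/n=o(1/m)$.

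*Lower bound.* We combine the supply constraints at $Q$ and at a nearby distribution, in the spirit of Chapman and Robbins (1951). Under H4 we may take $X_j=I\{\Delta(L_j)>\eta\}$. Fix $t>0$, and put

$$w_j=1+\frac{t(X_j-\kappa)}{\sigma\sqrt m},\qquad W=\prod_{j=2}^mw_j,\qquad a=\frac{\sigma}{ft\sqrt m},\qquad D=a(w_1W-1).$$

For large $m$, $w_j$ is a probability density with respect to $Q$, and $a\le\eta$. Lemma 1, applied under both distributions, gives $\mathbb E\phi\le\kappa$ and $\mathbb E[\phi w_1W]\le\kappa$. Hence $\mathbb E[\phi(\eta+D)]\le\eta\kappa$. Writing $\Delta_1=\Delta(L_1)$, we obtain

$$\Psi(G_n)=\mathbb E[\phi\Delta_1]\le\eta\kappa+\mathbb E(\Delta_1-\eta-D)_+ .$$

Let $D_x$ be the value of $D$ when $X_1$ is set to $x$; it is independent of $L_1$. We use the identity $y_+=X_1y+X_1(-y)_++(1-X_1)y_+$, together with $\mathbb E[X_1D]=\sigma^2/(fm)$. This gives

$$\Psi(G_n)\le\Psi_\infty-\frac{\sigma^2}{fm}+\mathbb EH_1(D_1)+\mathbb EH_0(-D_0),$$

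where

$$H_1(y)=\int_0^{y_+}\{\kappa-S(\eta+s)\}\,ds,\qquad H_0(y)=\int_0^{y_+}\{S(\eta-s)-\kappa\}\,ds.$$

By H4, for each $\gamma>0$ there is a constant $C$ with $H_x(y)\le(f+\gamma)y_+^2/2+Cy^4$. Since $\mathbb Ew_j^4=1+O(1/m)$, $W$ is bounded in $L^4$, and $D_x/a-(W-1)\to0$ in $L^4$. Also $\mathbb E(W-1)^2\le e^{t^2}-1$. The two remainders involve the positive and negative parts of $W-1$, respectively, so their sum is at most $\frac12(f+\gamma)a^2\{e^{t^2}-1+o(1)\}$. Uniformly over the regimes,

$$m\{\Psi_\infty-\Psi(G_n)\}\ge\frac{\sigma^2}{f}-\frac{(f+\gamma)\sigma^2}{2f^2}\cdot\frac{e^{t^2}-1}{t^2}-o(1).$$

Let $m\to\infty$, and then let $\gamma,t\downarrow0$. ∎

### A.7. Proof of Proposition 1

Let $r_j$ be the mean of $\chi=1-\phi(1,L_2,\dots,L_m)$ under $P_{p_j}$, for $j=0,1,2$. Since $p_j\ge\kappa$, we have $\Psi_\infty=\kappa$. Lemma 1 then gives $p_j(1-r_j)=\kappa(1-\rho_j)$, where $\rho_j\ge0$. Also $1-\kappa/p_j=js+o(s)$. Hence

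$$r_0=\rho_0,\qquad r_1\ge\{1-o(1)\}s,\qquad r_2\le\{1+o(1)\}(2s+\rho_2).$$

Let $q_j$ be the mass function of $(L_2,\dots,L_m)$ under $P_{p_j}$. The logits are equally spaced, so $q_1^2=Cq_0q_2$ with

$$C=\Big\{\frac{(1-p_1)^2}{(1-p_0)(1-p_2)}\Big\}^{m-1}.$$

As a function of $\operatorname{logit}p$, the quantity $-\log(1-p)$ has second derivative $p(1-p)$, so $C\to e$. The Cauchy–Schwarz inequality gives $r_1^2\le Cr_0r_2$, and the claim follows. ∎
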